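# Admissibility after selection from $k$ bivariate normal populations under LINEX loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k\ge2$ independent bivariate normal populations with unknown means and a common known covariance matrix. The population with the largest $X$-observation is selected, and its $Y$-mean $\theta_y^S$ is estimated under LINEX loss with parameter $a$. For $k=2$, Arshad, Abdalghani and Meena found the estimators $Y_{[2]}+d$ that are admissible within their own one-parameter family. We settle admissibility among all estimators, for every $k$. The estimator $Y_{[k]}+d$ is admissible if and only if $d=-a\sigma_{yy}/2$ and either $\sigma_{xy}\neq0$ or $k=2$. Thus a Stein effect is present for $k\ge3$ when selection is independent of the $Y$-data, although the selection probabilities are unknown, and any nonzero correlation removes it. Within the equivariant class the effect starts at $k=4$. We also give a necessary condition for admissibility of an arbitrary equivariant estimator, and show that $Y_{[k]}-a\sigma_{yy}/2$ is minimax if and only if $\sigma_{xy}=0$.

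## 1. Introduction

A treatment is often chosen by one response and then assessed on another. The mean to be estimated then depends on the data, and the usual optimality theory for a normal mean does not apply. When errors of the two signs have different costs, a standard criterion is the LINEX loss (Zellner, 1986)
$$
L(\delta,\theta)=\psi\big(a(\delta-\theta)\big),\qquad \psi(z)=e^z-z-1,\qquad a\neq0. \tag{1}
$$

Let $(X_i,Y_i)$, $i=1,\dots,k$, be independent bivariate normal vectors. Their means $(\theta_x^{(i)},\theta_y^{(i)})\in\mathbb R^2$ are unknown. Their common covariance matrix is known and positive definite, with entries $\sigma_{xx},\sigma_{xy},\sigma_{yy}$ and correlation $\rho$. The natural rule selects the index $S$ of the largest $X_i$, and the estimand is $\theta_y^S=\theta_y^{(S)}$. Write $X_{(1)}<\dots<X_{(k)}$ for the order statistics and $Y_{[1]},\dots,Y_{[k]}$ for their concomitants, so that $Y_{[k]}=Y_S$.

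For two univariate normal populations and squared error, the larger observation is minimax and admissible for the selected mean; see Sackrowitz and Samuel-Cahn (1986) and Hwang (1993). For two-stage designs, Masihuddin and Misra (2022, 2023) proved minimaxity and equivariant admissibility of the naive estimator when $k=2$, and Lu, Sun and Wu (2013) proved non-minimaxity when $k\ge3$. The univariate LINEX problem was studied by Parsian and Farsipour (1999) and by Misra and van der Meulen (2003). Mohammadi and Towhidi (2017) treated the bivariate problem under squared error.

The closest work is that of Arshad, Abdalghani and Meena (2019), cited below as AAM. Put
$$
\delta_d=Y_{[k]}+d,\qquad d_*=-a\sigma_{yy}/2,\qquad \delta_*=\delta_{d_*}.
$$
For $k=2$, their Theorem 2 says that $\delta_d$ is admissible *within* $\mathcal Q_d=\{\delta_d:d\in\mathbb R\}$ exactly when $d$ lies between $d_*$ and $d_*-a^{-1}\ln[2\Phi(a\sigma_{xy}/\sqrt{2\sigma_{xx}})]$. Their Theorem 3 applies the method of Brewster and Zidek (1974) to the larger class $\mathcal Q_c$ of location equivariant, permutation invariant estimators.

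We remove the restrictions on $k$ and on the competing estimators. Every $\delta_d$ with $d\ne d_*$ turns out to be inadmissible, even within $\mathcal Q_c$. The status of $\delta_*$ is as follows (Theorems 4 and 5).

| | Admissible | Admissible within $\mathcal Q_c$ | Minimax |
|---|---|---|---|
| $\rho\ne0$, $k\ge2$ | yes | yes | no |
| $\rho=0$, $k=2$ | yes | yes | yes |
| $\rho=0$, $k=3$ | no | yes | yes |
| $\rho=0$, $k\ge4$ | no | no | yes |

The last two rows are related to the ancillarity paradox of Brown (1990). There, a randomly chosen linear function of a normal mean has an improved estimator, and the distribution of the choice is known. Here the selection probabilities are unknown and may be arbitrarily close to $(1,0,\dots,0)$, where no improvement is possible. The main step of this paper is to construct one estimator that improves for all of them.

The following notation is used throughout. Rescaling the data and $a$, we assume that $\sigma_{xx}=\sigma_{yy}=1$, so $d_*=-a/2$. Let $\mu$ and $\theta$ be the mean vectors of $X=(X_i)$ and $Y=(Y_i)$. Then $U=X-\rho Y$ is independent of $Y$ and has mean $\eta=\mu-\rho\theta$. The parameter is $\omega=(\eta,\theta)\in\mathbb R^{2k}$, and $R(\delta,\omega)$ is the risk. Let $H=\{y\in\mathbb R^k:\sum y_i=0\}$. A tilde denotes orthogonal projection on $H$, and $e_i$ is the $i$th coordinate vector. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_V$ is the standard normal density on a subspace $V$. Constants $C$ may change from line to line. By convexity of (1), randomized estimators need not be considered.

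Section 2 gives a risk identity. Section 3 contains the admissibility results, and Section 4 the improved estimators and the classification. Section 5 compares maximum risks.

## 2. Estimators of $\theta_y^S$

Every estimator can be written as
$$
\delta[\ell]=Y_S-\frac a2+\frac{\ell(U,Y)}{a}.
$$
It belongs to $\mathcal Q_c$ exactly when $\ell$ depends only on $(\tilde U,\tilde Y)$ and is unchanged by relabelling the populations. The estimator $\delta_d$ corresponds to the constant $\ell=a(d-d_*)$.

For $k=2$, AAM consider four natural estimators. The first two are $\delta_{N,1}=Y_{[2]}$ and $\delta_{N,2}=\delta_*$. The third is
$$
\delta_{N,3}=Y_{[2]}+\frac1a\ln\Big[1+\big(e^{a(Y_{[1]}-Y_{[2]})}-1\big)\Phi\Big(\frac{X_{(1)}-X_{(2)}}{\sqrt2}\Big)\Big].
$$
The fourth, $\delta_{N,4}$, equals $(Y_1+Y_2)/2$ when $X_{(2)}-X_{(1)}$ is below a fixed threshold, and $Y_{[2]}$ otherwise.

To treat general and equivariant estimators together, let $V$ be $\mathbb R^k$ or $H$, and let $v_i$ be the projection of $e_i$ on $V$. Let $p_\omega(u,y)$ be the joint density of the projections of $U$ and $Y$ on $V$. Note that $S=S(u,y)$ is the index of the largest coordinate of $u+\rho y$. Put
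$$
\Lambda_i=\exp\{a(Y_i-\theta_i)-a^2/2\}.
$$

**Lemma 1.** *Let $\ell$ and $h$ be functions of $(u,y)\in V\times V$. Then $E_\omega[\Lambda_Se^\ell+|\ell|]\le C\{1+R(\delta[\ell],\omega)\}$, where $C$ does not depend on $\omega$. If $\delta[\ell]$ and $\delta[\ell+h]$ have finite risk at $\omega$, then*
$$
\begin{aligned}
R(\delta[\ell+h],\omega)-R(\delta[\ell],\omega)&=E_\omega\big[\Lambda_Se^{\ell}(e^h-1)-h\big]\\
&=\iint\big[p_\omega(u,y-av_S)\,e^\ell(e^h-1)-p_\omega(u,y)\,h\big]\,du\,dy.
\end{aligned}\tag{2}
$$
*For bounded $h$, finiteness of the risk of $\delta[\ell]$ is enough.*

*Proof.* The loss of $\delta[\ell]$ is $\psi(\ell+\ln\Lambda_S)$. We have $e^z+|z|\le C(1+\psi(z))$ and $E|\ln\Lambda_S|\le\sum_iE|\ln\Lambda_i|\le C$. This gives the bound, the first equality and the last assertion. For the second equality, split according to $S=i$ and note that $\Lambda_i$ is the likelihood ratio of $(\eta,\theta+ae_i)$ to $(\eta,\theta)$. ∎

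**Remark 1.** Suppose that $\delta[\ell]\in\mathcal Q_c$ is dominated by $\delta[\ell+h]$, where $h$ is a bounded function of $(\tilde U,\tilde Y)$. Averaging $h$ over all relabellings gives, by convexity, a dominating estimator in $\mathcal Q_c$.

**Remark 2.** Replacing $(Y,a,\delta)$ by $(-Y,-a,-\delta)$ preserves the problem and reverses the sign of $\rho$. When $\rho\neq0$ we may therefore assume that $\rho>0$.

## 3. Admissibility results

The next lemma is a form of the method of Blyth (1951). Its useful feature is that variation of the prior in direction $i$ is weighted by the probability of selecting $i$.

**Lemma 2.** *Let $g_n$ be functions on $V$ with a common Lipschitz constant, $g_n(0)=0$ and $\int_Ve^{-g_n}<\infty$. Suppose that*
$$
I(g_n):=\sum_{i=1}^k\int_VP_{(0,\theta)}(S=i)\,[g_n(\theta)-g_n(\theta-av_i)]^2e^{-g_n(\theta)}\,d\theta\longrightarrow0.
$$
*If $\ell$ is a function on $V\times V$ and $R(\delta[\ell],\cdot)\le R(\delta_*,\cdot)$, then $\ell=0$ almost everywhere.*

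*Proof.* Let $f$ be the density of the projection of $U$ when $\eta=0$. Put $m_n=e^{-g_n}*\phi_V$ and $\ell_n=\ln\{m_n(y)/m_n(y-av_S)\}$. The risk of $\delta_*$ is at most $\sum_iE\psi(\ln\Lambda_i)=ka^2/2$. By Lemma 1 we may thus integrate the risk difference at $(0,\theta)$ against $e^{-g_n(\theta)}$ and apply Fubini's theorem:
$$
0\ge\iint f\,[m_n(y-av_S)(e^\ell-1)-m_n(y)\ell]=\iint f\,m_n\,[\psi(\ell-\ell_n)-\psi(-\ell_n)]. \tag{3}
$$

The ratio $m_n(y-av_i)/m_n(y)$ is the posterior mean of $\exp\{g_n(\theta)-g_n(\theta-av_i)\}$. The function $t\mapsto\psi(\ln t)$ is convex, and $\psi(z)\le Cz^2$ on bounded sets. Jensen's inequality therefore gives
$$
\iint f\,m_n\,\psi(-\ell_n)\le C\,I(g_n)\to0.
$$
By (3), also $\iint f m_n\psi(\ell-\ell_n)\to0$. The $m_n$ are bounded below by one positive integrable function $\underline m$. Hence $\ell_n$ and $\ell-\ell_n$ both tend to zero in the measure $f\underline m\,du\,dy$, and $\ell=0$ almost everywhere. ∎

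**Theorem 1.** *(i) If $\rho\ne0$ or $k=2$, every estimator whose risk nowhere exceeds that of $\delta_*$ equals $\delta_*$ almost everywhere. In particular, $\delta_*$ is admissible.*

*(ii) If $k=3$, then $\delta_*$ is admissible within $\mathcal Q_c$ for every $\rho$.*

*Proof.* First let $\rho>0$ and $V=\mathbb R^k$. Write $\theta_{(1)}\le\dots\le\theta_{(k)}$ for the ordered coordinates of $\theta$. For $0<\varepsilon<1$ put
$$
g(\theta)=\sum_{j=1}^k\varepsilon_j|\theta_{(j)}|,\qquad \varepsilon_j=\varepsilon^{2^{j-1}}.
$$
These functions have a common Lipschitz constant. Moving $\theta_i$ by $-a$ changes $\theta_{(j)}$ by at most $|a|$, and does not change it unless $|\theta_{(j)}-\theta_i|\le|a|$.

When $\eta=0$ we have $X\sim N(\rho\theta,I)$, so a normal tail bound gives $P(S=i)\le Ce^{-(\theta_{(k)}-\theta_i)}$. Consequently
$$
I(g)\le C\sum_{j=1}^k\varepsilon_j^2\int e^{-(\theta_{(k)}-\theta_{(j)})}e^{-g(\theta)}\,d\theta
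\le C\sum_{j=1}^k\frac{\varepsilon_j^2}{\varepsilon_1\cdots\varepsilon_j}=Ck\varepsilon .
$$
For the second inequality, order the coordinates and drop the terms of $g$ with index above $j$. The spacings above $\theta_{(j)}$ then integrate to one, and each $\theta_{(l)}$ with $l\le j$ contributes at most $2/\varepsilon_l$. Lemma 2 applies as $\varepsilon\to0$.

Now let $\dim V=2$, with $\rho$ arbitrary. This covers $k=2$, $V=\mathbb R^2$, and also $k=3$, $V=H$. Take $g(\theta)=\varepsilon\ln(1+|\theta|^2)+\kappa|\theta|$, where $\varepsilon\le1/2$ and $\kappa=\varepsilon^{1/\varepsilon}$. Then
$$
I(g)\le C\varepsilon^2\int_V(1+|\theta|^2)^{-1-\varepsilon}d\theta+C\kappa^2\int_V|\theta|^{-2\varepsilon}e^{-\kappa|\theta|}d\theta\le C(\varepsilon+\kappa^{2\varepsilon})\to0,
$$
and Lemma 2 applies again. ∎

**Remark 3.** Theorem 1 shows that Theorem 3 of AAM does not hold for unrestricted means. For $a>0>\rho$, their "Improved estimator 5" differs from $\delta_{N,2}$ on an open set, where $Y_{[1]}$ is near $Y_{[2]}$ and $X_{(2)}-X_{(1)}$ is large. It must therefore have larger risk than $\delta_{N,2}$ somewhere. The conditional density in their Lemma 2 presupposes that $\theta_x^{(1)}-\theta_x^{(2)}$ and $\theta_y^{(1)}-\theta_y^{(2)}$ have the same sign.

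The following criterion is valid on the whole parameter space. Its proof adapts the limit-of-Bayes arguments of Stein (1955), Sacks (1963) and Brown (1971).

**Theorem 2.** *Let $\rho\neq0$, and let $\delta[\ell]$ be admissible within $\mathcal Q_c$. For almost every $u\in H$ there is a measure $\Pi_u$ on $H$ such that $m_u=\phi_H*\Pi_u$ is finite, positive and real analytic, and*
$$
\ell(u,y)=\ell_{u,S(u,y)}(y)\ \text{ for almost all }y\in H,\qquad\text{where}\quad \ell_{u,i}(y)=\ln\frac{m_u(y)}{m_u(y-a\tilde e_i)}.
$$
*In particular, the analytic functions $\ell_{u,i}$ satisfy*
$$
\sum_{i=1}^k\ell_{u,i}\Big(y-a\sum_{j<i}\tilde e_j\Big)=0,\qquad y\in H. \tag{4}
$$

*Proof.* Take $V=H$ and $\rho>0$. Let $\Omega$ be the set where $\delta[\ell]$ has finite risk. It contains a point $\omega_0$, since otherwise $\delta_*$ would dominate.

*Step 1: approximation by Bayes rules.* The set $\mathcal H=\{h:|h|\le1\}$ is convex and weakly compact in $L^2(p_{\omega_0})$. For $\omega\in\Omega$ let $\Delta_h(\omega)$ be the difference (2). It is convex in $h$, and norm continuous on $\mathcal H$ by dominated convergence. It is therefore weakly lower semicontinuous.

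Fix $n\ge1$. By Remark 1, no $h\in\mathcal H$ has both $\Delta_h(\omega_0)\le-1/n$ and $\Delta_h\le0$ on $\Omega$. By compactness there are $\omega_1,\dots,\omega_J\in\Omega$ and $c>0$ such that
$$
\max\{\Delta_h(\omega_0)+1/n,\ \Delta_h(\omega_1),\dots,\Delta_h(\omega_J)\}\ge c\qquad(h\in\mathcal H).
$$
The separating hyperplane theorem in $\mathbb R^{J+1}$ gives a probability vector $(\lambda_0,\dots,\lambda_J)$ with $\lambda_0/n+\sum_j\lambda_j\Delta_h(\omega_j)\ge c$ for all $h\in\mathcal H$. Taking $h=0$ shows that $\lambda_0>0$. Put
$$
m_n=\sum_{j=0}^J\frac{\lambda_j}{\lambda_0}\,p_{\omega_j}\ge p_{\omega_0},\qquad \ell_n=\ln\frac{m_n(u,y)}{m_n(u,y-a\tilde e_S)},\qquad s=\ell-\ell_n .
$$
By (2), $\iint m_n[\psi(s)-\psi(s+h)]\le1/n$ for every $h\in\mathcal H$.

Choose $h=-\operatorname{sgn}(s)\min(|s|,1)$. Then $\psi(s)-\psi(s+h)\ge\frac13\min(s^2,1)$, so $\ell_n\to\ell$ in $P_{\omega_0}$-probability. Pass to a subsequence that converges almost everywhere. Fix $u$ such that $\ell_n(u,y)\to\ell(u,y)$ for almost all $y$.

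*Step 2: passage to the limit.* We can write
$$
e^{f_n(y)}:=e^{|y|^2/2}\,\frac{m_n(u,y)}{m_n(u,0)}=\int_He^{y\cdot t}\,\nu_n(dt)
$$
with probability measures $\nu_n$. The function $f_n$ is convex and $f_n(0)=0$.

For almost every $y$, the sequence $\ell_n(u,\cdot)$ converges at all the points $y+pa\tilde e_i$ with $p\in\mathbb Z$ and $1\le i\le k$. Fix such a $y$ and an index $i$. Since $\rho>0$, we can choose $p$ with $pa\ge|a|$ so large that $z=y+pa\tilde e_i$ satisfies $S(u,z)=i$. Convexity gives
$$
\tilde e_i\cdot\nabla f_n(y)\le\frac{f_n(z)-f_n(z-a\tilde e_i)}a=\frac{\ell_n(u,z)}a+\frac{|z|^2-|z-a\tilde e_i|^2}{2a},
$$
and the right side is bounded in $n$. The vectors $\tilde e_i$ span $H$ and sum to zero, so $\nabla f_n(y)$ is bounded.

Hence $f_n(y)\le y\cdot\nabla f_n(y)$ is bounded above in $n$ for almost every $y$, and then for every $y$ by convexity. It follows that $(\nu_n)$ is tight and that each $e^{y\cdot t}$ is uniformly integrable. A subsequence thus converges weakly to some $\nu$, with finite and convergent Laplace transforms on all of $H$. The measure $\Pi_u(dt)=e^{|t|^2/2}\nu(dt)$ has the required properties. Finally, the sum in (4) telescopes to zero because $\sum_i\tilde e_i=0$. ∎

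**Corollary 1.** *(i) For every $k$ and $\rho$, the estimator $\delta_d$ is inadmissible within $\mathcal Q_c$ if $d\ne d_*$.*

*(ii) For $k=2$ and $\rho\ne0$, the estimators $\delta_{N,1}$, $\delta_{N,3}$ and $\delta_{N,4}$ are inadmissible within $\mathcal Q_c$.*

*Proof.* If $\rho=0$, the risk of $\delta_d$ is the constant $a^2/2+\psi(a(d-d_*))$, which proves (i) in this case.

Let $\rho\ne0$, and suppose that the estimator in question is admissible within $\mathcal Q_c$. Each set $\{y:S(u,y)=i\}$ has nonempty interior, so $\ell_{u,i}$ is determined by analytic continuation.

For $\delta_d$ we obtain $\ell_{u,i}\equiv a(d-d_*)$, and (4) forces $d=d_*$. For $\delta_{N,4}$ we obtain $\ell_{u,i}\equiv a^2/2$, contrary to (4). For $\delta_{N,3}$, put $D=y_1-y_2$ and $x=(\rho D+u_1-u_2)/\sqrt2$. Then
$$
\ell_{u,1}=a^2/2+\ln[\Phi(x)+e^{-aD}\Phi(-x)],\qquad \ell_{u,2}=\ell_{u,1}+aD.
$$
As $\rho D\to\infty$, the first function tends to $a^2/2$ and the second is unbounded, again contrary to (4). ∎

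## 4. Improved estimators

We now improve on $\delta_*$ when $\rho=0$ and $k\ge3$. As in Stein (1981), the gain comes from a vector field with positive divergence. However, the $i$th component of the field acts only when population $i$ is selected, so the components carry unknown and unequal weights.

We nearly equalize the weights by acting only close to ties among the $X_i$. A three-dimensional field is placed at the triple tie, and a sequence of two-dimensional fields is placed along the double ties. Each two-dimensional field is cut off at a large radius. The loss from the cutoff is covered by the next such field or by the three-dimensional one.

Let $P=\{w\in\mathbb R^3:\sum w_i=0\}$, and let $W$ have density $\phi_P(w-\xi)$ with $\xi\in P$. Let $s(w)$ be the index of the largest coordinate of $w$, taking the first in case of a tie. Put $\mathcal C_i=\{w:s(w)=i\}$, and write $\partial_i=\partial/\partial y_i$.

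**Lemma 3.** *There are a constant $K$ and a measurable function $G$ on $P\times\mathbb R^3$, smooth in $y$, such that $G$ and $\partial_{s(w)}G$ are bounded and, for all $\xi\in P$ and $y\in\mathbb R^3$,*
$$
E_\xi\,\partial_{s(W)}G(W,y)>0,\qquad E_\xi\,G(W,y)^2\le K\,E_\xi\,\partial_{s(W)}G(W,y).
$$

*Proof.* The numbers $\varepsilon,\kappa\in(0,1]$ will be fixed in Step 5. Until then, constants do not depend on them. No constant depends on $\xi$, $y$ or $n$. The index $i$ always lies in $\{1,2,3\}$.

*Step 1: weights near ties.* Let $z_0=0$, and let $z_j=((1,1,1)-3e_j)/\sqrt6$ for $j=1,2,3$. The last three are unit vectors at angles of $120^\circ$. The ray through $z_j$ separates the two cells $\mathcal C_i$ with $i\ne j$. For $n\ge1$, $0\le j\le3$ and $i\neq j$, put
$$
\varepsilon_n=\frac{\varepsilon}{(n+1)^2},\qquad D_{nji}=\{w\in\mathcal C_i:|w-nz_j|<\varepsilon_n\},\qquad \gamma_{nji}=\frac{\mathbf 1_{D_{nji}}}{|D_{nji}|\,\phi_P},
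$$
where $|D_{nji}|$ denotes area. The set $D_{nji}$ is a third of a disc if $j=0$, and a half disc otherwise. The sets with $j\ge1$ are disjoint from each other and from those with $j=0$. Moreover,
$$
\gamma_{n0i}\le C\varepsilon_n^{-2},\qquad \gamma_{nji}\le C\varepsilon_n^{-2}e^{(n+1)^2/2}\quad(j\ge1). \tag{5}
$$

Write $\mathcal E=e^{|\xi|^2/2}E_\xi$, $t_j=z_j\cdot\xi$ and $M=\max(t_1,t_2,t_3)$. Then $M\ge|\xi|/2$. Since $\mathcal E\gamma_{nji}$ is the average of $e^{w\cdot\xi}$ over $D_{nji}$,
$$
|\mathcal E\gamma_{nji}-e^{nt_j}|\le\alpha_ne^{nt_j},\qquad \alpha_n:=e^{2\varepsilon_nM}-1\le C\varepsilon\big(1+e^{M-7(n+1)^2}\big). \tag{6}
$$
For the last inequality, write $e^{2\varepsilon_nM}=e^{14\varepsilon}x^{2\varepsilon_n}$ with $x=e^{M-7(n+1)^2}$, and use $x^p\le1+px$ for $0<p<1$.

*Step 2: vector fields.* Put $r=(1+|y|^2)^{1/2}$, $q_j=(1+y_j^2)^{-1/4}$ and $\beta=1/32$. Note that $r^{-1/2}\le q_j\le1$. Define
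$$
\begin{aligned}
J^0_i&=y_i\big(q_ir^{-7/4}+7r^{-9/4}\big), & A_0&=(q_1+q_2+q_3)\,r^{-7/4},\\
J^j_i&=y_i\,q_j\,r^{\beta-2}\quad(i\ne j), & A_j&=q_j\,r^{\beta-2}\qquad(j=1,2,3).
\end{aligned}
$$
For $0\le j\le3$ we have
$$
\sum_{i\ne j}\partial_iJ_i^j\ge\beta A_j,\qquad |\partial_iJ^j_i|+|J^j_i|/r\le CA_j, \tag{7}
$$
and also
$$
(J^0_i)^2\le Cr^{-1/4}A_0,\qquad (J^j_i)^2\le r^\beta A_j\quad(j\ge1). \tag{8}
$$
For $j\ge1$ these follow from $\partial_iJ_i^j=A_j\{1-(2-\beta)y_i^2/r^2\}$ and $|J_i^j|\le rA_j$. For $j=0$, use $q_i/2\le\partial_i(y_iq_i)\le q_i$ and $y_i^2q_i\le r^{3/2}$ to get
$$
\partial_i(y_iq_ir^{-7/4})\ge\tfrac12q_ir^{-7/4}-\tfrac74r^{-9/4}.
$$
Also $\sum_i\partial_i(y_ir^{-9/4})\ge\frac34r^{-9/4}$. Thus $\sum_i\partial_iJ_i^0\ge A_0/2$. The remaining bounds follow from the same derivatives, $|J_i^0|\le8r^{-5/4}$ and $A_0\ge r^{-9/4}$.

*Step 3: the function $G$.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $R_n=e^{8n^2}$ for $n\ge0$. Let $\chi_0=0$, and $\chi_n(y)=\chi(r/R_n)$ for $n\ge1$. Then $|\nabla\chi_n|\le C/r$. Define
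$$
G=\sum_{n\ge1}(\chi_n-\chi_{n-1})\sum_{i}\gamma_{n0i}J^0_i
+\kappa\sum_{n\ge1}e^{-n^2}\chi_n\sum_{j=1}^3\sum_{i\ne j}\gamma_{nji}J^j_i. \tag{9}
$$

Fix $y$, and let $N\ge1$ be the least integer with $r\le R_N$. Then $R_{N-1}\le r\le R_N$. At $y$ we have $\chi_n=1$ and $\nabla\chi_n=0$ for $n\ge N$, while both vanish for $n\le N-2$. Thus only $n\ge N':=\max(N-1,1)$ contribute to $G$ and its gradient. In the first sum only $N'\le n\le N$ contribute.

At each $w$, at most two terms of (9) are nonzero. The quantities $(N+1)^4R_{N-1}^{-5/4}$ and $(n+1)^4e^{(n+1)^2/2-n^2}$ are bounded. By (5) and Step 2, $G$ and $\partial_{s(w)}G$ are therefore bounded for each fixed $\varepsilon$.

*Step 4: two comparisons.* Put
$$
B_n=\sum_{j=1}^3e^{nt_j-n^2}A_j\quad(n\ge0),\qquad B=\sum_{n\ge N}B_n<\infty .
$$
First, for each $\zeta\in(0,1]$ there is a constant $C_\zeta$ with
$$
B_{N-1}\le\zeta B+C_\zeta A_0. \tag{10}
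$$
To see this, let $n=N-1$. If $t_j\ge2n+1+\ln(1/\zeta)$, the $j$th term of $B_n$ is at most $\zeta$ times that of $B_{n+1}$. Otherwise
$$
e^{nt_j-n^2}\le e^{n^2+n(1+\ln(1/\zeta))}\le C_\zeta e^{7n^2/4}\le C_\zeta r^{7/32}.
$$
Since $r^{7/32}(A_1+A_2+A_3)=A_0$, this proves (10).

Second,
$$
\sum_{n=N'}^{N}\alpha_nA_0+\sum_{n\ge N'}\alpha_nB_n\le C\varepsilon(A_0+B). \tag{11}
$$
Indeed, for $n\ge N'$ we have $r\le R_{n+1}$, so $q_j\ge e^{-4(n+1)^2}$ and $r^{7/32}\le e^{2(n+1)^2}$. Hence
$$
B_{n+1}\ge r^{\beta-2}e^{(n+1)M-5(n+1)^2},\qquad A_0+B_n\le6\,r^{\beta-2}e^{nM+2(n+1)^2}.
$$
It follows that $e^{M-7(n+1)^2}(A_0+B_n)\le6B_{n+1}$. By (6),
$$
\alpha_nA_0\le C\varepsilon(A_0+B_{n+1}),\qquad \alpha_nB_n\le C\varepsilon(B_n+B_{n+1}).
$$
Summing, and using (10) with $\zeta=1$, gives (11).

*Step 5: the linear term.* The weight $\gamma_{nji}$ vanishes outside $\mathcal C_i$, so $\partial_{s(w)}$ acts as $\partial_i$ on the corresponding term of (9). In $\mathcal E\,\partial_{s(W)}G$, replace each $\mathcal E\gamma_{nji}$ by $e^{nt_j}$. By (6), (7) and (11), the total error is at most $K_2\varepsilon(A_0+B)$, for a constant $K_2\ge1$.

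After this replacement the first sum becomes $\sum_i\partial_iJ^0_i$, because $t_0=0$ and $\sum_n(\chi_n-\chi_{n-1})\equiv1$. In the second sum, the terms with $n\ge N$ give at least $\kappa\beta B$. The term $n=N-1$, if present, gives at least $-\kappa K_1B_{N-1}$, for a constant $K_1\ge1$. By (7) and (10),
$$
\mathcal E\,\partial_{s(W)}G\ge\beta A_0+\kappa\beta B-\kappa K_1(\zeta B+C_\zeta A_0)-K_2\varepsilon(A_0+B).
$$
Choose $\zeta=\beta/(2K_1)$, then $\kappa\le1$ with $\kappa K_1C_\zeta\le\beta/2$, and then $\varepsilon=\kappa\beta/(4K_2)$. We obtain
$$
\mathcal E\,\partial_{s(W)}G\ge\tfrac14\kappa\beta\,(A_0+B)>0. \tag{12}
$$

*Step 6: the quadratic term.* Constants may now depend on the fixed $\varepsilon$. By (6), $\mathcal E\gamma_{nji}^2\le(\sup\gamma_{nji})(1+\alpha_n)e^{nt_j}$. Also $r^\beta\le2e^{n^2/4}$ wherever $\chi_n\ne0$. Since at most two terms of (9) are nonzero, (5) and (8) give
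$$
\mathcal EG^2\le C\sum_{n=N'}^N(n+1)^4R_{N-1}^{-1/4}(1+\alpha_n)A_0
+C\sum_{n\ge N'}(n+1)^4e^{(n+1)^2/2-3n^2/4}(1+\alpha_n)B_n .
$$
The factors in front of $(1+\alpha_n)$ are uniformly bounded. By (10) and (11), $\mathcal EG^2\le C(A_0+B)$. Together with (12), this proves the lemma. ∎

**Theorem 3.** *Let $\rho=0$ and $k\ge3$. There is an estimator, differing from $\delta_*$ by a bounded amount, whose risk is strictly smaller than that of $\delta_*$ at every parameter point. If $k\ge4$, it can be taken in $\mathcal Q_c$.*

*Proof.* Let $W$ be the projection of $(X_1,X_2,X_3)$ on $P$, and let
$$
\Gamma=\{(X_1+X_2+X_3)/3>X_j\text{ for all }j\ge4\}.
$$
For $k=3$ this is the sure event. The objects $W$, $\Gamma$ and $Y$ are independent, $\Pr(\Gamma)>0$, and $S=s(W)$ on $\Gamma$. Put $Y^\circ=(Y_1,Y_2,Y_3)$ if $k=3$, and $Y^\circ=(Y_1-Y_4,Y_2-Y_4,Y_3-Y_4)$ if $k\ge4$.

Let $T$ be uniform on $[0,1]^3$, and let $T'$ have three independent coordinates with density $e^{-|t|}/2$. Take them independent of each other and of the data. For $w\in\mathcal C_i$ define the bounded function
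$$
g(w,y)=E\,G(w,\ y+T'+aT-aT_ie_i).
$$
Then, for $w\in\mathcal C_i$,
$$
\begin{aligned}
g(w,y+ae_i)-g(w,y)&=a\,E\,\partial_iG(w,y+T'+aT),\\
g(w,y)^2&\le e^{|a|}\,E\,G(w,y+T'+aT)^2 .
\end{aligned}\tag{13}
$$
The first line is the fundamental theorem of calculus. The second follows from Jensen's inequality, since the density of $T_i'$ is at most $e^{|a|}$ times that of $T_i'+aT_i$.

Choose $\tau>0$ with $\tau|a|\sup|g|\le1/2$ and $\tau Ke^{|a|}\le1/2$. Put $h=-\tau a\mathbf 1_\Gamma\,g(W,Y^\circ)$ and
$$
\delta^I=\delta_*+a^{-1}\ln(1+h).
$$
Given $X$, multiplication by $\Lambda_i$ with $i\le3$ shifts the law of $Y^\circ$ by $ae_i$. Also $\ln(1+h)\ge h-h^2$. By (2), (13) and Lemma 3,
$$
\begin{aligned}
R(\delta^I,\omega)-R(\delta_*,\omega)&\le E_\omega[(\Lambda_S-1)h+h^2]\\
&\le-\tau a^2\big(1-\tau Ke^{|a|}\big)\Pr(\Gamma)\;E\,\partial_{s(W)}G(W,Y^\circ+T'+aT)<0 .
\end{aligned}
$$
For $k\ge4$, the function $h$ depends only on $(\tilde U,\tilde Y)$. The averaging in Remark 1 then gives a member of $\mathcal Q_c$ and preserves the strict inequality. ∎

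Theorems 1 and 3 and Corollary 1 combine to give the main result, which we state in the original units.

**Theorem 4.** *Let $k\ge2$ and $a\ne0$, and let the covariance matrix be positive definite. Under the loss (1):*

*(i) $Y_{[k]}+d$ is admissible among all estimators if and only if $d=-a\sigma_{yy}/2$ and either $\sigma_{xy}\ne0$ or $k=2$.*

*(ii) $Y_{[k]}+d$ is admissible within $\mathcal Q_c$ if and only if $d=-a\sigma_{yy}/2$ and either $\sigma_{xy}\ne0$ or $k\le3$.*

### An improvement in closed form

Corollary 1 is an existence result, and the constants in Theorem 3 were not chosen for numerical performance. When $a\sigma_{xy}>0$, however, $\delta_d$ has a simple improvement. In the original units, let $A=\{X_{(k)}-X_{(1)}<a\sigma_{xy}\}$ and
$$
\delta_d^I=\begin{cases}Y_{[k]}-a\sigma_{yy}/2,&\text{on }A,\\ Y_{[k]}+d,&\text{otherwise.}\end{cases}
$$
Then
$$
R(\delta_d,\omega)-R(\delta^I_d,\omega)=\psi\big(a(d-d_*)\big)\,P_\omega(A), \tag{14}
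$$
which is positive at every parameter point when $d\ne d_*$.

To prove (14), return to standard units and put $b=a\rho>0$. Multiplication by $\Lambda_i$ shifts $X_i$ by $b$, so
$$
E[\Lambda_i\mathbf 1_A\mathbf 1_{\{S=i\}}]=\Pr(X_i<X_j<X_i+b\text{ for all }j\ne i).
$$
Up to a null set, these $k$ events partition $A$. Hence $E[\Lambda_S\mathbf 1_A]=\Pr(A)$. Now apply (2) with $\ell=a(d-d_*)$ and $h=-\ell\,\mathbf 1_A$.

## 5. Comparison of maximum risks

**Theorem 5.** *The estimator $\delta_*$ is minimax if and only if $\rho=0$.*

*Proof.* Let $\rho=0$, so that $\delta_*$ has constant risk $a^2/2$. Fix $\eta$ and give the $\theta_i$ independent $N(0,v)$ priors. The posterior of $\theta_S$ is normal with variance $v/(1+v)$. The Bayes risk is therefore $a^2v/\{2(1+v)\}$, which tends to $a^2/2$. Thus $\delta_*$ is minimax.

Let $\rho\ne0$. Put $b=a\rho$ and $F(\mu)=E\Lambda_S=\sum_iP_{\mu+be_i}(S=i)\le k$. With $c=a(d-d_*)$,
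$$
\begin{aligned}
R(\delta_*,\omega)&=a^2/2+e(\mu),\qquad e(\mu):=F(\mu)-1-b\,E(X_S-\mu_S),\\
R(\delta_d,\omega)&=R(\delta_*,\omega)+c\,\{F(\mu)-1\}+\psi(c)F(\mu).
\end{aligned}\tag{15}
$$
Send $\mu_3,\dots,\mu_k$ to $-\infty$, and put $t=(\mu_1-\mu_2)/\sqrt2$ and $b'=b/\sqrt2$. Then $e(\mu)$ tends to
$$
\Phi(t+b')-\Phi(t-b')-2b'\phi(t).
$$
This function is nonzero at $t=0$ and has integral zero over $\mathbb R$. Hence $e^*:=\sup e$ is positive, and it is clearly finite.

As the gap $\mu_{(k)}-\mu_{(k-1)}$ tends to infinity, $F\to1$ and $E(X_S-\mu_S)\to0$, uniformly in the other means. Choose $D$ so that $e\le e^*/2$ whenever the gap exceeds $D$.

Suppose that the gap is at most $D$. Each term of
$$
F-1=\sum_i\{P_{\mu+be_i}(S=i)-P_\mu(S=i)\}
$$
has the sign of $b$. Take $i$ with $\mu_i=\mu_{(k)}$. The absolute value of its term is the probability that $\max_{j\ne i}X_j-X_i$ lies between $0$ and $b$. Restricting to $\max_{j\ne i}X_j\in[\mu_{(k-1)},\mu_{(k-1)}+1]$ gives
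$$
\operatorname{sgn}(b)(F-1)\ge2^{2-k}\{\Phi(1)-\tfrac12\}\,|b|\,\phi(D+1+|b|)>0 .
$$

Take $c$ small and of the sign opposite to $b$. Since $\psi(c)=O(c^2)$, (15) shows that the risk falls by a fixed positive amount wherever the gap is at most $D$. Elsewhere it stays below $a^2/2+3e^*/4$. Thus $\delta_d$ has smaller maximum risk than $\delta_*$. ∎

**Remark 4.** For $k\ge3$, Theorems 4 and 5 show that $\delta_*$ is admissible exactly when it is not minimax. A member of $\mathcal Q_d$ has both properties only when $k=2$, $\sigma_{xy}=0$ and $d=-a\sigma_{yy}/2$.
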